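# A Short Proof of the Regret Bound for Multi-agent Bandits with Limited Shared Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao, Wang and Fang introduced a multi-agent bandit model in which each agent discloses the rewards of only some arms. Their main theorem states that the overall regret of their Balanced-ETC algorithm has a logarithmic term that does not grow with the number of agents. We give a shorter proof of a slightly stronger bound, for the same algorithm and under the same assumptions. The original proof conditions on a uniform confidence event and then treats explore steps and commit steps by different methods. We treat both with one pathwise inequality, which bounds the number of pulls of a sub-optimal arm by a linear function of the maxima of two random walks with negative drift.

**Keywords:** Multi-armed bandit, Multi-agent collaboration, Regret analysis

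## 1 Introduction

In the multi-armed bandit (MAB) problem, a player repeatedly chooses among $N$ arms with unknown mean rewards. Over $T$ time steps, an arm whose mean is $\Delta_i$ below the best one contributes regret of order $\log T/\Delta_i$, and this order cannot be improved in general [1, 10]. A group of $M$ players who pool their observations need to pay this price only once.

Pooling is harder when some observations are private. Shao, Wang and Fang [13] model this situation by the limited shared information multi-agent multi-armed bandit (LSI-MAMAB), in which each agent has her own set of arms whose rewards she will disclose. Their main theorem [13, Theorem 4.1] states that Balanced-ETC with balance threshold $B\ge 1$ has overall regret

$$
R(T)<\sum_{i=2}^N\frac{8(1+\sqrt B)^2\log T}{\Delta_i}+\frac{4eMN^2}{\Delta_{\min}}+2MN. \tag{1}
$$

A proof of (1) faces two challenges. First, a bad arm can be pulled either by an agent who is exploring it or by an agent who is committing to the empirical leader. Second, the empirical means being compared rest on unequal, data-dependent numbers of samples.

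In this paper, we handle both at once. Apart from a logarithmic budget of explore steps, every pull of a bad arm requires its empirical gap to be at most half its true gap, as long as the best arm is active. If we bound each arm's cumulative estimation error by a straight line with a random intercept, this condition becomes a deadline for the pull. The deadline is linear in the intercepts, so only their means are needed.

Our contributions are as follows:

- We prove (1) by a single argument for explore and commit steps. It uses no conditioning on a confidence event and no summation of error probabilities over time steps.
- The proof keeps the leading term of (1) and reduces the other terms to $9MN\sum_{i\ge2}1/\Delta_i+MN$.

## 2 Related Works

**Multi-agent multi-armed bandit.** The model, the algorithm and the bound (1) are due to [13], which contains the only earlier proof of (1) that we know. Our Lemma 4.3 is their Lemma 4.5, and we prove it in full. Later papers study agents with restricted access to arms [12] and strategic agents [2]. Bounded regret from freely available observations appears in [4, 8], and the same phenomenon makes commit steps cheap here. These four papers concern other models and algorithms.

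**Elimination algorithms.** Balanced-ETC descends from successive elimination [5]. The textbook analysis of that algorithm conditions on all confidence intervals being valid [14, Chapter 1], and [13] follows this route. We instead set aside a fixed budget of pulls and ask what any further pull implies, as Auer, Cesa-Bianchi and Fischer do for UCB [1].

**Maxima of random walks.** The bound on the expected maximum of a walk with negative drift goes back to Kingman [9]. We derive it from a classical line-crossing inequality [3, 7], which follows from results of Hoeffding [6] and Ville [15]. None of these tools is new. Our contribution is the reduction of the regret of Balanced-ETC to them.

## 3 Problem Formulation

We use the model of [13]. There are $M$ agents and a set of arms $A=\{1,\dots,N\}$, with $N\ge2$. Each pull of arm $i$ returns an independent reward from a distribution $D_i$ on $[0,1]$ with mean $\mu_i$, where $\mu_1>\mu_2\ge\dots\ge\mu_N$. Write $\Delta_i=\mu_1-\mu_i$ and $\Delta_{\min}=\Delta_2$.

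Agent $m$ is willing to broadcast the rewards of the arms in a possibly empty set $A_m\subseteq A$. Every arm belongs to at least one $A_m$. In each time step $t=1,\dots,T$, the agents move one after another, and each pulls one arm. We call a single move a *turn*.

If $\pi_m(t)$ is the arm pulled by agent $m$ in time step $t$, the overall regret is

$$
R(T)=\mathbb E\left[\sum_{m=1}^M\sum_{t=1}^T\Delta_{\pi_m(t)}\right].
$$

## 4 Bounding Overall Regret

### 4.1 Balanced-ETC Algorithm

At a given turn, let $n_j$ be the number of rewards of arm $j$ broadcast so far, let $\hat\mu_j$ be their average, and let $\mathrm{rad}_j=\sqrt{2\log T/n_j}$. The agents maintain a common active set $\mathcal A$, initially equal to $A$.

> **Algorithm 1: Balanced-ETC [13], one turn of agent $m$**
>
> 1. **Eliminate.** Remove from $\mathcal A$ every arm $i$ with $\hat\mu_i+\mathrm{rad}_i\le\max_{j\in A}(\hat\mu_j-\mathrm{rad}_j)$. Then set $k=\min_{j\in\mathcal A}n_j$.
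> 2. **Explore step.** If $|\mathcal A|>1$ and some arm of $\mathcal A\cap A_m$ has count at most $Bk$, pull an arm of $\mathcal A\cap A_m$ with the smallest count and broadcast the reward.
> 3. **Commit step.** Otherwise, pull an arm of $\mathcal A$ with the largest $\hat\mu_j$ and broadcast nothing.

We call $k$ the *level* of the turn. An arm is *active* at a turn if it belongs to $\mathcal A$ after line 1.

The balance test in line 2 is the ratio test of [13] with the denominator cleared, so that it is defined when $k=0$. If $n_j=0$, then $\mathrm{rad}_j=\infty$ and $\hat\mu_j$ is arbitrary. Tie-breaking is also arbitrary, as is the action taken if $\mathcal A$ is empty.

### 4.2 Regret Analysis

In this section, we state and prove the regret bound. The short proofs of two auxiliary lemmas are in the appendices.

**Theorem 4.1.** *For every $B\ge1$ and $T\ge1$, Balanced-ETC satisfies*

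$$
R(T)\le\sum_{i=2}^N\frac{8(1+\sqrt B)^2\log T+9MN}{\Delta_i}+MN.
$$

Since $9<4e$ and $\sum_{i\ge2}1/\Delta_i<N/\Delta_{\min}$, this implies the strict inequality (1).

**Proof of Theorem 4.1.** If $T\le1/\Delta_{\min}$, then $R(T)\le MT\le M/\Delta_2$ and we are done. Assume therefore that $T>1/\Delta_{\min}$. In particular, $T\ge2$.

For each arm $j$, draw independent samples $Y_{j,1},Y_{j,2},\dots$ from $D_j$ in advance, and use $Y_{j,s}$ as its $s$-th broadcast reward. This does not change the law of the process, because an agent decides to explore before seeing the reward (see [11, Chapter 4]). Define the random walks

$$
S_1(n)=\sum_{s=1}^n(\mu_1-Y_{1,s}),\qquad S_j(n)=\sum_{s=1}^n(Y_{j,s}-\mu_j)\quad(j\ge2).
$$

For $i\ge2$, at any turn with $n_1,n_i\ge1$,

$$
\hat\mu_1-\hat\mu_i=\Delta_i-\frac{S_1(n_1)}{n_1}-\frac{S_i(n_i)}{n_i}. \tag{2}
$$

We use one standard fact about these walks and one counting fact about the algorithm.

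**Lemma 4.2.** *For every arm $j$ and every $b>0$,*

$$
\text{(a)}\ \ \mathbb E\Big[\sup_{n\ge0}\big(S_j(n)-bn\big)\Big]\le\frac1{8b},
\qquad
\text{(b)}\ \ \Pr\big(S_j(n)\ge bn\big)\le e^{-2nb^2}\ \text{ for all }n\ge1.
$$

**Lemma 4.3.** *If a turn in time step $t$ has level $k$ and at least two active arms, then $t\le N(k+1)$.*

*Pulls made while arm 1 is active.* Fix $i\ge2$, and let $P_i$ be the number of turns at which arm 1 is active and arm $i$ is pulled. Set

$$
u=\frac{8(1+\sqrt B)^2\log T}{\Delta_i^2},\qquad
W_j=\sup_{n\ge0}\Big(S_j(n)-\frac{\Delta_i}{8}n\Big)\quad(j\in\{1,i\}).
$$

Then $W_j\ge0$, and $\mathbb E[W_j]\le1/\Delta_i$ by Lemma 4.2(a).

At most $u$ of these $P_i$ turns are explore steps with $1\le n_i\le u$, since each such step increases $n_i$. Consider any of the remaining turns, and suppose that its level $k$ is at least 1. We claim that $\hat\mu_1-\hat\mu_i\le\Delta_i/2$. In a commit step, the left side is at most $0$. In an explore step, arm $i$ has survived line 1 and $u<n_i\le Bk\le Bn_1$, so

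$$
\hat\mu_1-\hat\mu_i<\mathrm{rad}_1+\mathrm{rad}_i\le(1+\sqrt B)\sqrt{\frac{2\log T}{u}}=\frac{\Delta_i}{2}.
$$

By the claim, identity (2), and $n_1,n_i\ge k$,

$$
\frac{\Delta_i}{2}\le\frac{S_1(n_1)}{n_1}+\frac{S_i(n_i)}{n_i}\le\frac{\Delta_i}{4}+\frac{W_1+W_i}{k}.
$$

Hence $k\le4(W_1+W_i)/\Delta_i$, which also holds when $k=0$. By Lemma 4.3, all the remaining turns occur by time step $N\big(1+4(W_1+W_i)/\Delta_i\big)$. Each time step has $M$ turns, so on every sample path

$$
P_i\le u+MN\left(1+\frac{4(W_1+W_i)}{\Delta_i}\right). \tag{3}
$$

Taking expectations and using $\Delta_i\le1$, we obtain

$$
\Delta_i\,\mathbb E[P_i]\le\Delta_iu+MN\Big(\Delta_i+\frac8{\Delta_i}\Big)\le\frac{8(1+\sqrt B)^2\log T+9MN}{\Delta_i}. \tag{4}
$$

*Pulls made after arm 1 is eliminated.* Let $p$ be the probability that arm 1 is ever eliminated. At the turn when this happens, some $i\ge2$ has $n_1,n_i\ge1$ and $\hat\mu_1-\hat\mu_i\le-\mathrm{rad}_1-\mathrm{rad}_i$. By (2), one of $j\in\{1,i\}$ then satisfies

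$$
\frac{S_j(n_j)}{n_j}\ge\frac{\Delta_{\min}}2+\sqrt{\frac{2\log T}{n_j}}.
$$

Take a union bound over the arm and its count. Lemma 4.2(b) and the inequality $(x+y)^2\ge x^2+y^2$ for $x,y\ge0$ give

$$
p\le N\sum_{n\ge1}T^{-4}e^{-n\Delta_{\min}^2/2}\le\frac{2N}{T^4\Delta_{\min}^2}\le\frac{2N}{T^2}\le\frac NT. \tag{5}
$$

Finally, $R(T)\le\sum_{i\ge2}\Delta_i\,\mathbb E[P_i]+MTp$, and the theorem follows from (4) and (5). ∎

**Remark 4.4.** One can also read [13] as refreshing the public statistics only at the start of each time step. The proof, including Appendix B, then changes in one place. There are at most $u+M$ explore steps on arm $i$ with $1\le n_i\le u$, because only the last time step containing such steps can overshoot the budget. This adds at most $M(N-1)$ to the regret bound, so (1) holds under that reading too.

### 4.3 What Has Been Simplified?

The proof in [13] has four lemmas. They give the probability of a two-sided confidence event, a bound on the explore steps under that event, the growth of the counts, and a bound on the commit steps obtained by summing tail probabilities over time. We keep the lemma on counts. The explore and commit analyses are replaced by the single inequality (3), which holds on every sample path. Of the confidence event, only the one-sided estimate (5) remains.

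The argument also avoids three places where the written proof in [13] needs additional care:

- The union bound in their Appendix A covers counts below $t$ at time step $t$, although up to $M$ rewards can be broadcast in each time step. Estimate (5) covers all counts.
- Their Appendix D applies the fixed-sample Hoeffding inequality at data-dependent counts. The variables $W_j$ control all counts simultaneously. This uses Ville's inequality, the only probabilistic tool we add.
- The ceiling in their Lemma 4.4 is dropped when the regret is summed. In (3), the first sample of each arm is charged to level 0, so no rounding term arises.

## 5 Conclusion

In this paper, we proved the main regret theorem for Balanced-ETC, with smaller lower-order terms, from one pathwise inequality and one union bound. We did not revisit the lower bound on shared information or the incentive mechanism of [13], which are separate results.

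The sharing structure enters the proof in only two ways. An explored arm has at most $B$ times as many samples as any active arm, and the level grows at a linear rate. It would be interesting to apply the argument to other protocols with similar properties, such as those with delayed broadcasts.

## Appendix A: Proof of Lemma 4.2

We use two classical results.

- *Hoeffding's lemma* [6]. If $Z$ has mean zero and takes values in an interval of length 1, then $\mathbb E[e^{\lambda Z}]\le e^{\lambda^2/8}$ for all real $\lambda$.
- *Ville's inequality* [15]. If $(L_n)$ is a nonnegative supermartingale with $L_0=1$, then $\Pr(\exists n:L_n\ge c)\le1/c$ for all $c>0$.

Hoeffding's lemma with $\lambda=8b$ shows that $L_n=\exp\big(8b(S_j(n)-bn)\big)$ is such a supermartingale. Hence, for every $a>0$,

$$
\Pr\big(\exists n\ge0:\ S_j(n)\ge a+bn\big)\le e^{-8ab}.
$$

Integrating over $a\in(0,\infty)$ gives (a). For a fixed $n$, replacing $(a,b)$ by $(nb/2,\,b/2)$ gives (b). ∎

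## Appendix B: Proof of Lemma 4.3

Suppose the lemma fails on some sample path, and choose a violating turn with the smallest level $k$. This turn comes after time step $N(k+1)$ and has an active arm $j$ with $n_j=k$.

Counts never decrease and the active set never grows. So at every turn of the $N$ time steps $Nk+1,\dots,N(k+1)$, at least two arms are active, arm $j$ is one of them, and $n_j\le k$. By the minimality of $k$, none of these turns has level below $k$. Thus each of them has level $k$ and $n_j=k$.

Take an agent $m$ with $j\in A_m$. Since $k\le Bk$, she explores in each of these $N$ time steps, and each time she pulls an arm whose count is exactly $k$. That arm has count greater than $k$ in all later time steps, so she pulls $N$ distinct arms. One of them must be $j$, which contradicts $n_j=k$ at the violating turn. ∎
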